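# Bayesian Regret and Ensemble Size in Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling replaces the posterior used by Thompson sampling with $M$ incrementally updated models. For the linear-Gaussian bandit with $K$ actions in dimension $d$, Qin, Wen, Lu and Van Roy bounded the resulting excess Bayesian regret by $\tilde O(T\sqrt{K/M})$ times the reward scale. They conjectured that the dependence on $K$ can be removed. We improve the bound to $\tilde O(T\min\{K,d^2\}/M)$ for the same algorithm, which proves the conjecture, and we show that the rate $T/M$ is optimal. We then show that a random sign and a polylogarithmic inflation of the perturbations allow $\tilde O(d)$ models to attain Bayesian regret $\tilde O(d\sqrt T)$ on every compact action set. Both this regret and this ensemble size are optimal up to logarithmic factors. The best earlier guarantees for ensembles of this size are frequentist and of order $d^{3/2}\sqrt T$.

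## 1 Introduction

Thompson sampling (TS) explores by acting greedily on a draw from the posterior distribution. Ensemble sampling (ES), proposed by Lu and Van Roy (2017), draws instead from a finite collection of models, each fitted to its own perturbed copy of the data. Its cost grows with the number of models $M$, so one wants to know how large $M$ must be for ES to perform like TS.

In the linear-Gaussian bandit, TS has Bayesian regret $\tilde O(\sqrt{dT\min\{d,\log K\}})$. Qin et al. (2022) recover this rate for ES with roughly $KT/d$ models. Later work needs only $\tilde O(d)$ models, but it inflates the perturbations by a factor of at least $\sqrt d$ and loses the same factor in regret. This paper contains three results.

1. For unmodified ES, the excess over the TS bound decays as $T/M$, with a coefficient that can be bounded independently of $K$ (Theorem 1).
2. With a random sign and polylogarithmic inflation, $\tilde O(d)$ models give the minimax rate $\tilde O(d\sqrt T)$ (Theorem 2).
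3. The rate $T/M$ cannot be improved, and some inflation is necessary for small ensembles (Theorem 3). In particular, in fixed dimension, $M=\tilde\Theta(\sqrt T)$ is necessary and sufficient for unmodified ES to have regret $\tilde O(\sqrt T)$ uniformly over prior means.

The difficulty is that the models choose their own training data, so they are neither independent nor Gaussian. We show that, after a negligible perturbation, the ensemble is an i.i.d. Gaussian sample selected from a list of controlled length. As a step toward Theorem 1, we also prove a regret bound for arbitrary algorithms (Theorem 4). It requires the selected and optimal actions to look alike only to a few test functions.

Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. Section 5 collects tools. Sections 6 and 7 prove Theorem 1, Section 8 proves Theorem 2, and Section 9 concludes. The appendices contain the lower bounds and three geometric lemmas.

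## 2 Related work

The first valid regret analysis of ES is the Bayesian bound of Qin et al. (2022). Subsequent analyses of linear ES are frequentist and use inflated perturbations.

Janz, Litvak and Szepesvári (2024) introduced the random sign that we use, and obtained regret $\tilde O(d^{5/2}\sqrt T)$ with $M=O(d\log T)$. Lee and Oh (2024) obtained $\tilde O(d^{3/2}\sqrt T)$ with $M=O(K\log T)$. Janz, Akhavan and Szepesvári (2026) obtained the same rate with $M=O(d\log T)$, and showed that $M\le d/2$ can cause linear regret. By periodically redrawing the ensemble, Hwang and Oh (2026) reduced the size to $O(d\log d+d\log\log T)$, with regret $\tilde O(d^{3/2}\sqrt T)$, or $\tilde O(d\sqrt{T\log K})$ for finite action sets.

Li et al. (2025) obtain these last two rates for a different method, which acts on fresh random linear combinations of the models. Gopalan (2026) attains the frequentist minimax rate with new TS-inspired sampling algorithms.

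Our proofs use several existing ideas. Section 6 builds on the information-ratio analysis of Russo and Van Roy (2016, 2018) and on the use of Hellinger distance by Qin et al. Padding a martingale to a fixed variance, as in Lemma 2, is a classical device in proofs of the martingale central limit theorem. Here it replaces the union bound over action counts of Lu and Van Roy, and it plays the role that a one-directional Brownian embedding plays in Janz et al. (2026). Bounding selection bias by entropy follows Russo and Zou (2016). Our use of K-convexity and volume estimates to study Gaussian width is in the spirit of Milman and Pisier (1987).

## 3 Preliminaries

### 3.1 Linear bandit

The action set $\mathcal A\subset\mathbb R^d$ is compact and has cardinality $K\le\infty$. We assume that it spans $\mathbb R^d$, since otherwise one can restrict to its span. The unknown parameter is $\theta\sim N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. At time $t=0,1,\dots$, the agent selects $A_t\in\mathcal A$ and observes $R_{t+1}=A_t^\top\theta+W_{t+1}$, with independent $N(0,\sigma^2)$ noise.

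Let $f(x)=\max_{a\in\mathcal A}a^\top x$, and let $A_*$ be the almost surely unique maximizer at $\theta$. The Bayesian regret is
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E\big[f(\theta)-A_t^\top\theta\big].$$

Let $\mathcal F_t$ be generated by the observations and the agent's internal randomness up to, but excluding, the selection of $A_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the action $A_t$ is independent of $\theta$, and $\theta\sim N(\mu_t,V_t^{-1})$, where $V_0=\Sigma_0^{-1}$ and
$$V_{t+1}=V_t+\sigma^{-2}A_tA_t^\top,\qquad V_{t+1}\mu_{t+1}=V_t\mu_t+\sigma^{-2}R_{t+1}A_t .$$

### 3.2 Ensemble sampling

ES draws $\tilde\theta_{0,1},\dots,\tilde\theta_{0,M}$ independently from the prior. At time $t$ it draws $m_t$ uniformly from $[M]$ and selects $A_t\in\arg\max_a a^\top\tilde\theta_{t,m_t}$, with any measurable tie-breaking. It then updates every model by
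$$V_{t+1}\tilde\theta_{t+1,m}=V_t\tilde\theta_{t,m}+\sigma^{-2}(R_{t+1}+\tilde W_{t+1,m})A_t,$$
with independent $\tilde W_{t+1,m}\sim N(0,\sigma^2)$. This is the algorithm studied by Qin et al.

*Symmetrized ES with inflation $\rho$* uses the same initialization and updates. It also draws a uniform sign $\chi_t$ and acts greedily on
$$\theta'_t=\mu_t+\chi_t\,\rho\,(\tilde\theta_{t,m_t}-\mu_t).$$

## 4 Regret bounds for ensemble sampling

Define
$$s=\max_{a\in\mathcal A}\sqrt{a^\top\Sigma_0a},\qquad \iota=\sqrt{2(s^2+\sigma^2)},\qquad \omega=\mathbb E\max_{a\in\mathcal A}|a^\top(\theta-\mu_0)|,$$
$$\gamma_T=\frac d2\log\Big(1+\frac{Ts^2}{d\sigma^2}\Big),\qquad \mathcal I_T=\min\{\mathbb H(A_*),\gamma_T\},\qquad n=100\,dMT\Big(1+\frac{s^2}{\sigma^2}\Big).$$
Here $\mathbb H$ is Shannon entropy, taken to be infinite for non-discrete variables. A standard bound on Gaussian maxima gives $\omega\le s\sqrt{\min\{d,2\log 2K\}}$. Also let
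$$D=\dim\operatorname{span}\{aa^\top:a\in\mathcal A\},\qquad\text{so that}\qquad d\le D\le\min\{K,\ d(d+1)/2\}.$$
The symbols $C,C_0,c_1,c_2,c_3$ denote positive universal constants, and $C$ may change between occurrences. The notation $\tilde O$ hides powers of $\log n$.

**Theorem 1.** *Let $\beta=2\omega+2s\sqrt{2\log 2M}$. Under ES, for all $M,T\ge1$ and $\epsilon\in(0,1]$,*
$$\mathrm{Regret}(T)\le(1+\epsilon)\,\iota\sqrt{dT\,\mathcal I_T}+\frac{C\beta\,DT\log n}{\epsilon M}.$$

**Theorem 2.** *Suppose $M\ge C_0\,d\log n$ and $\rho\ge C_0\log^2(2d)\sqrt{\log n}$. Under symmetrized ES with inflation $\rho$,*
$$\mathrm{Regret}(T)\le s+C\rho\,\iota\sqrt{T\gamma_T\Big(\min\{d,\log 2K\}+\frac{D\log n}{M}\Big)}.$$
*With the smallest permitted $\rho$, the regret is therefore $\tilde O(\iota d\sqrt T)$. If also $M\ge D$, it is $\tilde O(\iota\sqrt{dT\log 2K})$.*

**Theorem 3.** *Let $\mathcal A=\{0,e_1,\dots,e_d\}$ and $\Sigma_0=I$, and fix $\sigma>0$ and $M\ge1$.*

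*(a) There is a prior mean for which ES satisfies, for all $T$,*
$$\mathrm{Regret}(T)\ge\frac{T\min\{1,d/M\}}{16\big(1+\sqrt{2\log\max\{M,d\}}\big)}.$$

*(b) For $d=1$ and any $\rho>0$, there is a prior mean for which symmetrized ES with inflation $\rho$ satisfies $\mathrm{Regret}(T)\ge T(2M)^{-2\rho^2}/300$ for all $T$.*

**Comparison with the regret bound for TS.** The quantity $\iota\sqrt{dT\,\mathbb H(A_*)}$ is the TS bound of Russo and Van Roy (2016). The first term of Theorem 1 is at most $1+\epsilon$ times this. On the instances of Theorem 3(a), we have $D=d$ and $\beta=\tilde O(1)$, so the second term is attained up to logarithmic factors.

**Comparison with the regret bound of Qin et al.** Their bound is
$$\iota\sqrt{dT\,\mathbb H(A_*)}+\eta T\sqrt{\frac{K\log(6TM)}{M}},\qquad \eta=2\sqrt{\mathbb E\max_a(a^\top\theta)^2+\sigma^2}.$$
Theorem 1 gives the rate $\tilde O(\iota\sqrt{dT\min\{d,\log 2K\}})$ with $M=D\sqrt{T/d}$ in place of $KT/d$.

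It also proves their conjecture in its original form. We have $\omega,s\le\eta/2$, and the regret never exceeds $\eta T$. We may thus assume $M\ge D$ and $\iota\sqrt{dT\mathcal I_T}\le\eta T$. Taking $\epsilon=\sqrt{D/M}$ then gives
$$\mathrm{Regret}(T)\le\iota\sqrt{dT\,\mathbb H(A_*)}+\tilde O\big(\eta T\sqrt{\min\{K,d^2\}/M}\big).$$

**Comparison with bounds for small ensembles.** The rate in Theorem 2 is a factor $\sqrt d$ below the rate $d^{3/2}\sqrt T$ of Janz et al. (2026) and Hwang and Oh (2026), with the same ensemble size up to logarithms. Their guarantees hold for each fixed bounded parameter and for sub-Gaussian noise, so our Bayesian bound does not imply theirs.

Within the Bayesian setting, Theorem 2 is nearly optimal in three respects.

- *Regret.* On the unit sphere with $\theta\sim N(0,I/d)$, $\sigma=1$, $d\ge2$ and $T\ge d^2$, every algorithm has regret $\Omega(d\sqrt T)$ (Rusmevichientong and Tsitsiklis, 2010).
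- *Ensemble size.* The obstruction of Janz et al. (2026) applies here too. On the unit ball with a centered isotropic prior, the actions stay in the span of the initial models. Hence $M\le d/2$ gives linear regret.
- *Inflation.* By Theorem 3(b), regret $\tilde O(\sqrt T)$ for all prior means requires $\rho^2=\Omega(\log T/\log 2M)$.

## 5 Information measures and other tools

In Sections 5–8 we normalize $\Sigma_0=I$ and $\sigma=1$. To do so, replace $a$ by $\Sigma_0^{1/2}a/\sigma$, each parameter vector $x$ by $\Sigma_0^{-1/2}x$, and each reward $R$ by $R/\sigma$. The algorithms are unchanged, and both sides of our bounds are divided by $\sigma$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. After normalization, $|a|\le s$, $V_t\succeq I$ and $\operatorname{tr}V_t\le n/100$ for $t\le T$. The letter $G$ denotes an independent standard Gaussian vector of the appropriate dimension, and $\mathbb E_G$ integrates over $G$ alone. We use the following standard facts; see, for example, Boucheron, Lugosi and Massart (2013), Tsybakov (2009) and Pisier (1989).

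**Fact 1.** Let $\pi,\pi'$ be probability measures with Kullback–Leibler divergence $\mathbf d_{\rm KL}=\mathbf d_{\rm KL}(\pi\|\pi')$.

- (a) For $g\ge0$, $\ \mathbb E_\pi g\le\mathbf d_{\rm KL}+\log\mathbb E_{\pi'}e^g$.
- (b) For $0\le g\le1$, $\ |\sqrt{\mathbb E_\pi g}-\sqrt{\mathbb E_{\pi'}g}|\le\big(\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\big)^{1/2}\le\sqrt{\mathbf d_{\rm KL}}$.
- (c) If $\pi'$ is Gaussian on $\mathbb R$ with variance $v$, the means of $\pi$ and $\pi'$ differ by at most $\sqrt{2v\,\mathbf d_{\rm KL}}$.
- (d) The divergence is convex in $\pi$. If $\pi'$ is a product measure, the divergence is at least the sum of the divergences of the marginals.

**Fact 2.** If $g$ is $L$-Lipschitz, then $\mathbb P(g(G)>\mathbb Eg(G)+v)\le e^{-v^2/2L^2}$ for $v\ge 0$. If $g$ is convex, then $\mathbb Eg(\Sigma^{1/2}G)$ is nondecreasing in $\Sigma$ for the semidefinite order.

**Fact 3.** Any subset of a ball of radius $R$ in a $k$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2R/\delta)^k$ points.

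## 6 A general regret bound

Let $\Delta_t(a)=f(\mu_t)-a^\top\mu_t\ge0$. For $\alpha,\beta>0$, call an algorithm *$(\alpha,\beta)$-accurate* if the following hold for every $t<T$.

**(A1)** Both $\mathbb E(\Delta_t(A_t)-\beta)_+$ and $\mathbb E(A_*^\top(\theta-\mu_t)-\beta)_+$ are at most $\alpha\beta$.

**(A2)** The inequality $|\sqrt{\mathbb E\phi(A_t)}-\sqrt{\mathbb E\phi(A_*)}|\le\sqrt\alpha$ holds for

- the *gap test* $\phi(a)=\min\{1,\Delta_t(a)/\beta\}$, and
- every *quadratic test* $\phi(a)=\min\{1,a^\top Qa\}$, where $Q$ is $\mathcal F_t$-measurable and $0\preceq Q\preceq\frac d{\alpha\beta^2}I$.

**Theorem 4.** *Under any $(\alpha,\beta)$-accurate algorithm, for every $\epsilon\in(0,1]$,*
$$\mathrm{Regret}(T)\le(1+\epsilon)\,\iota\sqrt{dT\,\mathcal I_T}+12\,\alpha\beta T/\epsilon.$$

### 6.1 Proof of Theorem 4

Let $\nu_t=\mathbb E[\theta\mid\mathcal F_t,A_*]-\mu_t$ and $L_t=\mathbb E_t[\nu_t\nu_t^\top]$. The law of total covariance gives $L_t\preceq V_t^{-1}\preceq I$. The following lemma is standard.

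**Lemma 1.** *Under any algorithm, $\sum_{t<T}A_t^\top V_t^{-1}A_t\le\iota^2\gamma_T$ and $\sum_{t<T}\mathbb E[A_t^\top L_tA_t]\le\iota^2\mathcal I_T$.*

*Proof.* For $x\in[0,s^2]$ we have $x\le(1+s^2)\log(1+x)$. The first sum is therefore at most $(1+s^2)\log\det V_T\le\iota^2\gamma_T$. Since $L_t\preceq V_t^{-1}$, this also bounds the second sum.

Now suppose $\mathbb H(A_*)<\infty$. Given $\mathcal F_t$ and $A_t$, the reward is Gaussian with variance at most $\iota^2/2$. Conditioning further on $A_*$ shifts its mean by $A_t^\top\nu_t$. Fact 1(c) and the conditional independence of $A_t$ and $A_*$ give
$$\mathbb E[A_t^\top L_tA_t]=\mathbb E(A_t^\top\nu_t)^2\le\iota^2\,\mathbb I(A_*;R_{t+1}\mid\mathcal F_t,A_t)\le\iota^2\big(\mathbb H(A_*|\mathcal F_t)-\mathbb H(A_*|\mathcal F_{t+1})\big),$$
where $\mathbb I$ is mutual information. The right side telescopes. ∎

Put $u=\epsilon/3$ and $g_t=\mathbb E[A_*^\top(\theta-\mu_t)]$. We will use $(\sqrt x+\sqrt\alpha)^2\le(1+u)x+(1+1/u)\alpha$ and $2+1/u\le5/\epsilon$.

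The regret at time $t$ equals $g_t+\mathbb E\Delta_t(A_t)-\mathbb E\Delta_t(A_*)$. By (A1) and the gap test,
$$\mathbb E\Delta_t(A_t)\le(1+u)\,\mathbb E\Delta_t(A_*)+5\alpha\beta/\epsilon.$$
Jensen's inequality gives $g_t-\mathbb E\Delta_t(A_*)=\mathbb Ef(\theta)-\mathbb Ef(\mu_t)\ge0$. Therefore
$$\mathrm{Regret}(T)\le(1+u)\sum_{t<T}g_t+5\alpha\beta T/\epsilon.\tag{1}$$

Fix $0<\lambda\le d/(\alpha\beta)$, and let $L_t^+$ be the pseudoinverse of $L_t$. Almost surely $\nu_t$ lies in the range of $L_t$, so $A_*^\top\nu_t\le\lambda A_*^\top L_tA_*+\nu_t^\top L_t^+\nu_t/(4\lambda)$. Splitting $A_*^\top\nu_t$ at the level $\beta$ gives
$$A_*^\top\nu_t\le\min\{\beta,\lambda A_*^\top L_tA_*\}+\frac{\nu_t^\top L_t^+\nu_t}{4\lambda}+(A_*^\top\nu_t-\beta)_+ .$$

The left side has mean $g_t$. For the first term on the right, apply the quadratic test with $Q=\lambda L_t/\beta$. The second term has mean at most $d/(4\lambda)$. The third has mean at most $\alpha\beta$, by Jensen's inequality and (A1). Thus
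$$g_t\le(1+u)\lambda\,\mathbb E[A_t^\top L_tA_t]+\frac d{4\lambda}+\frac{5\alpha\beta}\epsilon .$$

Sum over $t$ and apply Lemma 1. Choosing $\lambda$ to be the smaller of $d/(\alpha\beta)$ and $\sqrt{dT/(4(1+u)\iota^2\mathcal I_T)}$ yields
$$\sum_{t<T}g_t\le\sqrt{1+u}\;\iota\sqrt{dT\mathcal I_T}+\frac{\alpha\beta T}4+\frac{5\alpha\beta T}\epsilon.$$
Substitute this into (1), and use $(1+u)^{3/2}\le1+\epsilon$ and $1+u\le4/3$. ∎

## 7 Completion of the proof of Theorem 1

Fix $t<T$, and set
$$\delta=n^{-20},\qquad\kappa=\frac{66D\log n}M .$$
We show that ES is $(4\kappa,\beta)$-accurate, with $\beta$ as in Theorem 1. Theorem 1 then follows from Theorem 4.

### 7.1 Comparing the ensemble with an independent sample

This subsection applies to both algorithms of Section 3.2. Let $S_{t,m}=V_t(\tilde\theta_{t,m}-\mu_t)$. The vectors $S_{0,m}$ are independent standard Gaussians, and
$$S_{j+1,m}=S_{j,m}+\tilde W_{j+1,m}A_j .$$
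Also put $S_{t,0}=V_t(\theta-\mu_t)$, which is $N(0,V_t)$ given $\mathcal F_t$. Then $\mathbb E|S_{t,m}|^2=\mathbb E\operatorname{tr}V_t\le n$ for $0\le m\le M$.

Let $\xi_0,\dots,\xi_M$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of everything else. Write $\xi_m^{(k)}$ for the first $k$ coordinates of $\xi_m$. For a $k\times d$ matrix $B$ with $k\le d$ and $BV_tB^\top\preceq I$, define
$$Y^B_m=BS_{t,m}+(I-BV_tB^\top)^{1/2}\xi^{(k)}_m .$$

**Lemma 2.** *For deterministic $B$ and measurable $\Psi\ge0$,*
$$\mathbb E\big[\mathbf 1\{BV_tB^\top\preceq I\}\,\Psi(Y_1^B,\dots,Y_M^B)\big]\le\mathbb E\,\Psi(G_1,\dots,G_M),$$
*where $G_1,\dots,G_M$ are independent standard Gaussian vectors in $\mathbb R^k$.*

*Proof.* For $\Xi\succeq0$, let $\Psi_\Xi(x_1,\dots,x_M)=\mathbb E\,\Psi(x_1+\Xi^{1/2}G_1,\dots,x_M+\Xi^{1/2}G_M)$. Define
$$\Xi_j=I-BV_jB^\top,\qquad X_j=\mathbf 1\{\Xi_j\succeq0\}\,\Psi_{\Xi_j}(BS_{j,1},\dots,BS_{j,M}).$$
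Given $\mathcal F_j$ and $A_j$, the matrix $\Xi_{j+1}$ is known. The increments $\tilde W_{j+1,m}BA_j$ are then independent centered Gaussians with covariance $\Xi_j-\Xi_{j+1}$. Hence
$$\mathbb E[X_{j+1}\mid\mathcal F_j,A_j]=\mathbf 1\{\Xi_{j+1}\succeq0\}\,X_j\le X_j .$$
The left side of the lemma equals $\mathbb EX_t$, while $\mathbb EX_0=\mathbf 1\{\Xi_0\succeq0\}\,\mathbb E\Psi(G_1,\dots,G_M)$. ∎

Next we round the posterior parameters using Fact 3.

- Let $\hat\mu$ be the point nearest to $\mu_t$ in a fixed $\delta$-net of the ball of radius $n$ around $\mu_0$. It takes at most $n^{22d}$ values. Since $\mathbb E|\mu_t-\mu_0|^2\le d$, we have $|\hat\mu-\mu_t|\le\delta$ with probability at least $1-1/n$.
- The matrix $V_t-I$ lies in the operator-norm ball of radius $n$ in $\operatorname{span}\{aa^\top:a\in\mathcal A\}$. Round it to a fixed $\delta$-net of this ball and add $(1+\delta)I$. The result $\hat V$ takes at most $n^{22D}$ values, and $V_t\preceq\hat V\preceq V_t+2\delta I\preceq nI$.

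For $0\le m\le M$, write $Y_m$ for $Y_m^B$ with $B=\hat V^{-1/2}$, and let $r_m=\hat V^{-1/2}Y_m-V_t^{-1}S_{t,m}$.

**Lemma 3.** *Let $U$ be an $\mathcal F_t$-measurable variable that determines $(\hat\mu,\hat V)$ and takes at most $n^{66D}$ values. Then $Y_0$ is standard Gaussian and independent of $U$, and*
$$\mathbf d_{\rm KL}\big(\mathrm{Law}(U,Y_{m_t})\,\big\|\,\mathrm{Law}(U,Y_0)\big)\le\kappa,\qquad \mathbb E|r_m|^2\le n^{-19}\quad(0\le m\le M).$$

*Proof.* By construction, $Y_0$ is standard Gaussian given $\mathcal F_t$.

On the event $\{U=u\}$, the matrix $B=\hat V^{-1/2}$ is fixed and satisfies $BV_tB^\top\preceq I$. By Lemma 2, the conditional law of $(Y_1,\dots,Y_M)$ has density at most $1/\mathbb P(U=u)$ with respect to the standard Gaussian measure. The index $m_t$ is uniform and independent of these variables, so Fact 1(d) gives
$$\mathbf d_{\rm KL}\big(\mathrm{Law}(Y_{m_t}\mid U=u)\,\|\,N(0,I)\big)\le\frac1M\log\frac1{\mathbb P(U=u)}.$$
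Averaging over $u$ bounds the divergence in the lemma by $\mathbb H(U)/M\le\kappa$.

Finally, $\|\hat V^{-1}-V_t^{-1}\|\le2\delta$ and $\|I-\hat V^{-1/2}V_t\hat V^{-1/2}\|\le2\delta$. Since $\xi_m$ is independent and centered, $\mathbb E|r_m|^2\le4\delta^2n+2\delta d\le\delta n$. ∎

### 7.2 Verifying accuracy

**Lemma 4.** *ES satisfies (A1) with $\alpha=4\kappa$.*

*Proof.* Take $U=(\hat\mu,\hat V)$ and let $X(U,y)=\max_a|a^\top\hat V^{-1/2}y|$. For fixed $U$, this function is $s$-Lipschitz in $y$, and Fact 2 bounds its Gaussian mean by $\omega$.

Let $g=(X-\beta/2)_+/s$ and $z=\sqrt{2\log 2M}\ge1$. By Fact 2,
$$\mathbb Ee^{g(U,Y_0)}\le1+\int_0^\infty e^{v-(v+z)^2/2}\,dv\le1+\frac1M .$$
Fact 1(a) and Lemma 3 now show that $\mathbb Eg(U,Y_{m_t})$ and $\mathbb Eg(U,Y_0)$ are both at most $\kappa+1/M$.

Because $A_t$ is greedy for $\tilde\theta_{t,m_t}$,
$$\Delta_t(A_t)\le2\max_a|a^\top(\tilde\theta_{t,m_t}-\mu_t)|\le2X(U,Y_{m_t})+2s|r_{m_t}|.$$
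Likewise $A_*^\top(\theta-\mu_t)\le2X(U,Y_0)+2s|r_0|$. Since $\beta\ge s$, both expectations in (A1) are at most $2s(\kappa+1/M+1/n)\le4\kappa\beta$. ∎

The greedy action is a discontinuous function of the model, so the rounding errors need more care in (A2). Let $\zeta=n^{-9}$, and define
$$\mathcal N(x)=\{a\in\mathcal A:a^\top x\ge f(x)-s\zeta\},\qquad\Lambda(x)=\operatorname{diam}\mathcal N(x)/s\in[0,2].$$
Any action that is greedy at a point within $\zeta/2$ of $x$ belongs to $\mathcal N(x)$. Appendix B proves the following.

**Lemma 5.** *If $X$ is Gaussian with covariance at least $I/n$, then $\mathbb E\Lambda(X)\le n^{-3}$.*

**Lemma 6.** *ES satisfies (A2) with $\alpha=4\kappa$.*

*Proof.* We first round the test $\phi$ to a function $\hat\phi$. For the gap test, replace $\mu_t$ by $\hat\mu$. For a quadratic test, the permitted matrices satisfy $\|Q\|\le dM/s^2\le n/s^2$. The functions $a\mapsto a^\top Qa$ on $\mathcal A$ thus lie in a sup-norm ball of radius $n$ in a $D$-dimensional space. Replace $Q$ by a permitted matrix from a $\delta$-net of these functions, of size at most $n^{22D}$.

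In both cases, $\sup_a|\phi(a)-\hat\phi(a)|\le2\delta$ whenever $|\hat\mu-\mu_t|\le\delta$. Lemma 3 applies to $U=(\hat\mu,\hat V,\hat\phi)$.

Let $x(y)=\hat\mu+\hat V^{-1/2}y$. Let $\phi^+(U,y)$ and $\phi^-(U,y)$ be the maximum and minimum of $\hat\phi$ over $\mathcal N(x(y))$. Markov's inequality gives $\mathbb P(|r_m|>\zeta/4)\le16/n$. Hence each of the inclusions $A_t\in\mathcal N(x(Y_{m_t}))$ and $A_*\in\mathcal N(x(Y_0))$ holds, together with $|\hat\mu-\mu_t|\le\delta$, with probability at least $1-17/n$. For $(A,Y)$ equal to either $(A_t,Y_{m_t})$ or $(A_*,Y_0)$, it follows that
$$\mathbb E\phi^-(U,Y)-18/n\le\mathbb E\phi(A)\le\mathbb E\phi^+(U,Y)+18/n.\tag{2}$$

We next bound $\phi^+-\phi^-$. For a quadratic test, it is at most $2n\Lambda(x(y))$. For the gap test, any $a,a'\in\mathcal N(x(y))$ satisfy $|\hat\mu^\top(a-a')|\le s\zeta+|y|\,|a-a'|$, so it is at most $\zeta+|y|\Lambda(x(y))$. Apply Lemma 5 given $U$, together with Cauchy–Schwarz and $\Lambda^2\le2\Lambda$. In either case,
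$$\mathbb E[\phi^+(U,Y_0)-\phi^-(U,Y_0)]\le\max\{2n^{-2},\ \zeta+\sqrt{2dn^{-3}}\}\le1/n.\tag{3}$$

By Fact 1(b) and Lemma 3, $\sqrt{\mathbb E\phi^\pm(U,Y_{m_t})}$ and $\sqrt{\mathbb E\phi^\pm(U,Y_0)}$ differ by at most $\sqrt\kappa$. Combine this with (2) and (3), using $\phi^+$ for one direction and $\phi^-$ for the other:
$$\Big|\sqrt{\mathbb E\phi(A_t)}-\sqrt{\mathbb E\phi(A_*)}\Big|\le\sqrt\kappa+2\sqrt{19/n}\le2\sqrt\kappa .$$
This proves the lemma, and with it Theorem 1. ∎

## 8 Proof of Theorem 2

Rounding all of $V_t$ can cost $d^2\log n$ in entropy, which is too much for a union bound with $\tilde O(d)$ models. We instead show that a polylogarithmic fraction of the Gaussian width of a symmetric convex set is carried by a round section of some dimension $k$. Describing that section costs $O(kd\log n)$, while each model fails to detect its width with probability $e^{-\Omega(k)}$. The two factors of $k$ cancel.

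### 8.1 Small ensembles preserve Gaussian width

By a *symmetric set* we mean a nonempty compact convex set $\mathcal C$ with $\mathcal C=-\mathcal C$. Its support function is $h_{\mathcal C}(x)=\max_{b\in\mathcal C}b^\top x\ge0$. Appendix B proves the next two lemmas.

**Lemma 7.** *There is a universal $c_1\in(0,1]$ with the following property. For every symmetric set $\mathcal C\subset\mathbb R^d$ with $w=\mathbb Eh_{\mathcal C}(G)>0$, there are $k\in[d]$ and a $d\times k$ matrix $O$ with orthonormal columns such that*
$$\mathbb P(\tau OG\in\mathcal C)\ge\frac34,\qquad\text{where }\ \tau=\frac{c_1w}{k\log^2(2d)}.$$

**Lemma 8.** *Let $c_2=(2e)^{-3}$. If a symmetric set $\mathcal E\subset\mathbb R^k$ satisfies $\mathbb P(G\in\mathcal E)\ge1/2$, then $\mathbb P(h_{\mathcal E}(G)\le c_2k)\le(2e)^{-2k}$.*

Fix $t<T$. Write $x_m=\tilde\theta_{t,m}-\mu_t=V_t^{-1}S_{t,m}$ and $w(\mathcal C)=\mathbb E_Gh_{\mathcal C}(V_t^{-1/2}G)$. Take $C_0\ge\max\{70,1/c_1\}$, so that $n\ge M\ge1/c_1$.

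**Lemma 9.** *Let $\mathscr C$ be a deterministic family of at most $n^{23d}$ symmetric sets in the Euclidean ball of radius $2s$. If $M\ge C_0d\log n$, then with probability at least $1-2/n$, every $\mathcal C\in\mathscr C$ with $w(\mathcal C)\ge s/n^2$ satisfies*
$$\frac1M\sum_{m=1}^Mh_{\mathcal C}(x_m)\ge\frac{c_3\,w(\mathcal C)}{\log^2(2d)},\qquad c_3=\frac{c_1c_2}4.$$

*Proof.* **Step 1: a good event.** For $\mathcal C\in\mathscr C$ and a $d\times k$ matrix $P$, let
$$\mathcal E(\mathcal C,P)=\{z\in\mathbb R^k:Pz\in\mathcal C,\ |z|\le2\sqrt k\}.$$
Call $P$ *admissible* for $\mathcal C$ if $\|P\|\le sn$ and $\mathcal E(\mathcal C,P)$ has Gaussian measure at least $1/2$.

For each $\mathcal C$ and $k\in[d]$, fix an $s\delta$-net of the admissible matrices that consists of admissible matrices. Also fix a $\delta$-net of the $k\times d$ matrices of norm at most one. Both nets are in operator norm, and by Fact 3 each has at most $n^{22kd}$ points.

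For net points $\hat P$ and $B$, consider the event that $BV_tB^\top\preceq I$ and that $h_{\mathcal E(\mathcal C,\hat P)}(Y_m^B)\le c_2k$ for at least half of the indices $m\in[M]$. By Lemmas 2 and 8, its probability is at most $2^M(2e)^{-kM}\le e^{-kM}$. The union of these events over $\mathcal C,k,\hat P,B$ has probability at most
$$\sum_{k\ge1}n^{67kd}e^{-kM}\le1/n.$$
By Markov's inequality, $|S_{t,m}|\le n^2$ and $|\xi_m|\le n^2$ hold for all $m\in[M]$, except with probability $1/n$. From now on we work outside these two exceptional events.

**Step 2: choosing net points.** Let $\mathcal C\in\mathscr C$ satisfy $w(\mathcal C)\ge s/n^2$. Apply Lemma 7 to $V_t^{-1/2}\mathcal C$ to obtain $k$, $O$ and $\tau$. Since also $w(\mathcal C)\le2s\sqrt d$, we have $s/n^5\le\tau\le s\sqrt n$. Because $\mathbb P(|G|>2\sqrt k)\le1/4$, the matrix $P=\tau V_t^{1/2}O$ is admissible. Choose a net point $\hat P$ within $s\delta$ of it.

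Let $B_0=O^\top V_t^{-1/2}$, so that $P^\top x_m/\tau=B_0S_{t,m}$. Choose a net point $B$ within $\delta$ of $(1-\delta\sqrt n)B_0$. Then $\|B-B_0\|\le2\delta\sqrt n$, and the singular values of $BV_t^{1/2}$ lie in $[1-2\delta\sqrt n,1]$. Hence $0\preceq I-BV_tB^\top\preceq4\delta\sqrt n\,I$, and
$$\big|\hat P^\top x_m/\tau-Y_m^B\big|\le\big(\delta n^5+2\delta\sqrt n+2\delta^{1/2}n^{1/4}\big)n^2\le n^{-7}.$$

**Step 3: conclusion.** Put $\mathcal E=\mathcal E(\mathcal C,\hat P)$. We have $\hat P\mathcal E\subset\mathcal C$, and $h_{\mathcal E}$ is $2\sqrt k$-Lipschitz. For at least half of the indices $m$, therefore,
$$h_{\mathcal C}(x_m)\ge\tau\,h_{\mathcal E}(\hat P^\top x_m/\tau)\ge\tau\big(c_2k-2\sqrt k\,n^{-7}\big)\ge c_2\tau k/2 .$$
The remaining terms are nonnegative, and $\tau k=c_1w(\mathcal C)/\log^2(2d)$. ∎

### 8.2 From width to regret

**Lemma 10.** *Under the assumptions of Theorem 2 with $C_0\ge50/c_3$, we have $\mathbb Ef(\theta)\le\mathbb Ef(\theta'_t)+s/T$.*

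*Proof.* For $\mu\in\mathbb R^d$ and $\ell>0$, define
$$\mathcal K(\mu,\ell)=\{a\in\operatorname{conv}\mathcal A:a^\top\mu\ge f(\mu)-\ell\},\qquad\mathcal C(\mu,\ell)=\mathcal K(\mu,\ell)-\mathcal K(\mu,\ell).$$
Apply Lemma 9 to the sets $\mathcal C(\mu,\ell)$, where $\mu$ ranges over the net defining $\hat\mu$ and $\ell=2^js/n$ for integers $1\le j\le n$. With probability at least $1-3/n$, its conclusion holds and $|\hat\mu-\mu_t|\le\delta$. On this event, put
$$\Gamma=\mathbb E_Gf(\hat\mu+V_t^{-1/2}G)-f(\hat\mu)\in[0,s\sqrt d].$$
We claim that
$$\frac1{2M}\sum_{m=1}^M\big[f(\hat\mu+\rho x_m)+f(\hat\mu-\rho x_m)\big]\ge f(\hat\mu)+\Gamma-\frac{4s}n.\tag{4}$$

If $\Gamma\le4s/n$, this follows from convexity of $f$. Otherwise, choose a grid value $\ell\in(\Gamma/4,\Gamma/2]$. Write $\mathcal K=\mathcal K(\hat\mu,\ell)$, $\mathcal C=\mathcal C(\hat\mu,\ell)$ and $w=w(\mathcal C)$.

*A lower bound on $w$.* Let $a_0$ be greedy at $\hat\mu$, and define
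$$q(x)=f(\hat\mu+x)-f(\hat\mu)-a_0^\top x=\max_{a\in\mathcal A}\big[(a-a_0)^\top x-\Delta(a)\big],\qquad\Delta(a)=(a_0-a)^\top\hat\mu .$$
Then $\Gamma=\mathbb E_Gq(V_t^{-1/2}G)$ and $q(x)\le2s|x|$.

Moreover, $h_{\mathcal C}(x)\le\ell$ implies $q(x)\le\ell$. Indeed, if $\Delta(a)\le\ell$, then $a-a_0\in\mathcal C$, so $(a-a_0)^\top x\le\ell$. If $\Delta(a)>\ell$, then $\frac\ell{\Delta(a)}(a-a_0)\in\mathcal C$, so $(a-a_0)^\top x\le\Delta(a)$.

The map $y\mapsto h_{\mathcal C}(V_t^{-1/2}y)$ has Lipschitz constant $\max_{b\in\mathcal C}|V_t^{-1/2}b|$. By symmetry of $\mathcal C$, this is at most $\sqrt{\pi/2}\,w$. If $w\le\ell/(5\sqrt{\log n})$, Fact 2 would give $\mathbb P_G(h_{\mathcal C}(V_t^{-1/2}G)>\ell)\le n^{-3}$. Cauchy–Schwarz would then yield the contradiction
$$\Gamma\le\ell+2s\sqrt{dn^{-3}}\le\Gamma/2+2s/n<\Gamma.$$
Hence $w>\ell/(5\sqrt{\log n})\ge s/n^2$.

*Proof of (4).* Restricting both maximizations to $\mathcal K$ gives, for every $x$,
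$$\tfrac12\big[f(\hat\mu+\rho x)+f(\hat\mu-\rho x)\big]\ge f(\hat\mu)-\ell+\tfrac\rho2h_{\mathcal C}(x).$$
By Lemma 9 and the assumption on $\rho$, the last term averages to at least $5\ell$ over $x_1,\dots,x_M$. Since $4\ell>\Gamma$, (4) follows.

The function $f$ is $s$-Lipschitz, so (4) gives $\mathbb E_tf(\theta'_t)\ge\mathbb E_tf(\theta)-5s/n$ on our event. Off the event, convexity still gives $\mathbb E_tf(\theta'_t)\ge f(\mu_t)\ge\mathbb E_tf(\theta)-s\sqrt d$. The expected shortfall is at most $5s/n+3s\sqrt d/n\le s/T$. ∎

We can now prove Theorem 2. Let
$$Z_t=\sup_{a\in\mathcal A\setminus\{0\}}\frac{|a^\top x_{m_t}|}{|V_t^{-1/2}a|}.$$
Since $f(\theta_t')=A_t^\top\theta_t'$ and $\mathbb E[A_t^\top\theta]=\mathbb E[A_t^\top\mu_t]$, Lemma 10 bounds the regret at time $t$ by
$$\frac sT+\mathbb E[A_t^\top(\theta'_t-\mu_t)]\le\frac sT+\rho\,\mathbb E\big[|V_t^{-1/2}A_t|\,Z_t\big].\tag{5}$$

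Take $U=(\hat\mu,\hat V)$ and $X(U,y)=\sup_{a\in\mathcal A\setminus\{0\}}|a^\top\hat V^{-1/2}y|/|\hat V^{-1/2}a|$. Because $V_t\preceq\hat V\preceq nI$,
$$Z_t\le X(U,Y_{m_t})+\sqrt n\,|r_{m_t}|.$$
Given $U$, the variable $X(U,Y_0)$ is at most $|Y_0|$, and it is a supremum of at most $K$ absolute values of standard Gaussians. Hence $\mathbb Ee^{X(U,Y_0)^2/4}\le\min\{2^{d/2},\sqrt2K\}$. Fact 1(a) and Lemma 3 give
$$\mathbb EZ_t^2\le C\big(\min\{d,\log 2K\}+\kappa\big).$$

Summing (5) over $t$, and applying Cauchy–Schwarz and Lemma 1, proves the bound in Theorem 2. The stated rates follow from $\gamma_T\le d\log n$ and $D\le d^2$. ∎

## 9 Concluding remarks

Unmodified ES pays an excess Bayesian regret of order $T/M$, because a finite ensemble can permanently overlook an action that is optimal with probability about $1/M$. A random sign and polylogarithmic inflation remove this cost. With them, nearly the smallest possible ensemble attains nearly the smallest possible regret.

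Two questions remain open. First, when $K$ is much larger than $d$, Theorems 1 and 3 agree in $T$ and $M$ but leave a polynomial gap in $d$. Second, our proof of Theorem 2 uses the random sign to obtain symmetric sets, and we do not know whether the sign is needed.

# Appendices

## A Proof of Theorem 3

Let $g$ be a standard Gaussian variable with density $\varphi$.

**(a)** Put $N=\max\{M,d\}$ and $p=1/(2N)$. Choose $z\ge0$ with $\mathbb P(g>z)=p$, so that $z\le\sqrt{2\log N}$. Let $\mu_0=-z(1,\dots,1)$.

Call arm $i$ *overlooked* if coordinate $i$ of every initial model is negative. The matrices $V_t$ are diagonal, so these coordinates change only when $e_i$ is played. Since the action $0$ is available, an overlooked arm is never played. Each arm is overlooked with probability $(1-p)^M\ge1/2$, independently of $\theta$.

Consider the event that arm $i$ is overlooked and $\theta_i$ is the only positive coordinate of $\theta$. On this event, every step loses at least $\theta_i$. These events are disjoint over $i$, and $(1-p)^{d-1}\ge1/2$. Therefore
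$$\mathrm{Regret}(T)\ge\frac{dT}4\,\mathbb E(g-z)_+ .$$
Given $g>z$, the excess $g-z$ has density at most $\varphi(z)/p\le z+1$, by the standard Mills-ratio bound. Its mean is therefore at least $1/(2(z+1))$. Thus $\mathbb E(g-z)_+\ge1/(4N(z+1))$, which proves (a).

**(b)** Choose $z$ with $\mathbb P(g>z)=1/(4M)$, so that $0<z\le\sqrt{2\log2M}$. Let $\mu_0=-\rho z$. With probability at least $1/2$, independently of $\theta$, we have $|\tilde\theta_{0,m}-\mu_0|<z$ for all $m$. The algorithm then plays $0$ forever. Hence
$$\mathrm{Regret}(T)\ge\frac T2\,\mathbb P(g>\rho z+1)\ge\frac T2\,\varphi(\rho z+2)\ge\frac{T\,e^{-\rho^2z^2-4}}{2\sqrt{2\pi}}\ge\frac{T(2M)^{-2\rho^2}}{300}.\qquad∎$$

## B Geometric lemmas

We use two classical results. Both can be found in Pisier (1989); the first is Theorem 2.5 there, combined with John's theorem.

**Fact 4 (Pisier's K-convexity inequality).** Let $E$ be a normed space of dimension at most $d$, and let $F:\mathbb R^d\to E$ be square integrable under the standard Gaussian measure. Define the linear map $Jx=\mathbb E[F(G)\,G^\top x]$. Then
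$$\big(\mathbb E\|JG\|_E^2\big)^{1/2}\le C\log(2d)\,\big(\mathbb E\|F(G)\|_E^2\big)^{1/2}.$$

**Fact 5 (Blaschke–Santaló inequality).** Let $\mathcal E\subset\mathbb R^k$ be a symmetric convex body with polar $\mathcal E^\circ=\{y:h_{\mathcal E}(y)\le1\}$. Then $\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal E^\circ)$ is at most the squared volume of the Euclidean unit ball, and hence at most $(2\pi e/k)^k$.

**Proof of Lemma 5.** For $a,a'\in\mathcal N(x)$ and $h>0$,
$$f(x+he_i)\ge f(x)-s\zeta+ha_i,\qquad f(x-he_i)\ge f(x)-s\zeta-ha'_i .$$
Adding these inequalities bounds $a_i-a_i'$. Summing over coordinates gives
$$\operatorname{diam}\mathcal N(x)\le\frac1h\sum_{i=1}^d\big[f(x+he_i)+f(x-he_i)-2f(x)+2s\zeta\big].$$

In distribution, $X=X'+n^{-1/2}ge_i$, where $g$ is standard Gaussian and independent of $X'$. Let $\psi(v)=\mathbb Ef(X+ve_i)$. Gaussian integration by parts gives
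$$\psi''(v)=\sqrt n\,\mathbb E[g\,\partial_if(X+ve_i)]\le s\sqrt n.$$
Thus $\psi(h)+\psi(-h)-2\psi(0)\le s\sqrt n\,h^2$. Taking $h=\sqrt\zeta$, we obtain $\mathbb E\Lambda(X)\le d(\sqrt n+2)n^{-9/2}\le n^{-3}$. ∎

**Proof of Lemma 7.** Let $E$ be the span of $\mathcal C$, with the norm whose unit ball is $\mathcal C$. Let $F(x)$ be a measurable maximizer of $b^\top x$ over $b\in\mathcal C$, and let $J=\mathbb E[F(G)G^\top]$. Then $\operatorname{tr}J=w$, the range of $J$ lies in $E$, and Fact 4 gives $\mathbb E\|JG\|_E\le C\log(2d)$.

The singular values $\lambda_1\ge\dots\ge\lambda_d$ of $J$ sum to at least $w$. Since $\sum_{k\le d}1/k\le2\log(2d)$, some $k$ satisfies $\lambda_k\ge w/(2k\log(2d))$. Let the columns of $O$ be the first $k$ left singular vectors of $J$. They lie in $E$, and $\lambda_k^2OO^\top\preceq JJ^\top$. Fact 2 gives $\mathbb E\|\lambda_kOG\|_E\le C\log(2d)$.

Because $\tau/\lambda_k\le2c_1/\log(2d)$, we get $\mathbb E\|\tau OG\|_E\le2c_1C$. This is at most $1/4$ for a small enough universal $c_1$, and Markov's inequality completes the proof. ∎

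**Proof of Lemma 8.** The Gaussian density is at most $(2\pi)^{-k/2}$, so $\operatorname{vol}(\mathcal E)\ge(2\pi)^{k/2}/2$. By Fact 5,
$$\mathbb P(G\in c_2k\,\mathcal E^\circ)\le(2\pi)^{-k/2}(c_2k)^k\operatorname{vol}(\mathcal E^\circ)\le2(ec_2)^k\le(2e)^{-2k}.\qquad∎$$
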